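# Preferential Bayesian Optimization with Local Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard regret bounds for preferential Bayesian optimization (BO) assume that any two candidates can be compared. If each candidate is compared with its predecessor, this requires the system to be able to cross its whole domain in one step. We determine when the assumption is needed. Suppose that only points of $[0,1]^d$ within distance $\rho$ can be compared. For every Matérn smoothness $\nu$ and every dimension, the minimax cumulative regret is, up to logarithmic factors,

$$\min\Big\{T,\ T^{\frac{\nu+d}{2\nu+d}}+T\,(T\rho^2)^{-1/\max\{3,\;2+(d-2)/\nu\}}\Big\}.$$

For $\nu\le d$ the assumption can therefore be dropped, and we find how fast $\rho$ may shrink without changing the regret exponent. For $\nu>d$ and for the squared exponential kernel, the regret is of exact order $\min\{T,(T/\rho)^{2/3}\}$, with no logarithmic gap. For these kernels, a closed set of comparable pairs permits regret $o(T^{2/3})$ if and only if it contains every pair. Our algorithm walks along near-optimal ridges of the objective, which it constructs with the Yomdin–Gromov algebraic lemma.

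## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function by exploiting its regularity. When the function describes a person's satisfaction, numerical scores are hard to obtain. Preferential BO (González et al., 2017) instead asks which of two candidates is better. Such a query is called a *duel*.

Xu et al. (2024) proved a cumulative regret bound for this problem. Their algorithm, POP-BO, compares each new point $x_t$ with $x_{t-1}$. This suits online tuning: in their thermal comfort application, an occupant only has to say whether the room feels better than it did a moment ago. Their bound is of order $T^{3/4}$ times a kernel-dependent factor. Pásztor et al. (2024) improved the dependence on $T$. Kayal et al. (2025) then obtained $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. This is the rate available with scalar evaluations.

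These results assume that the oracle compares *any* two points. With consecutive duels, that is a strong physical requirement. A room changes temperature slowly, and after a long transition the occupant no longer remembers the earlier condition. Only nearby settings can then be compared. To rank two distant good settings, the learner must add up many small differences along a path between them, and it suffers regret all along that path.

We compute the cost of this restriction, after reviewing the closest work.

**Dueling Bandits and Partial Monitoring.** Kirschner and Krause (2021) analyze kernelized dueling bandits with unrestricted pairs. Kirschner et al. (2023) propose duels restricted to the edges of a graph, as an example of linear partial monitoring. In finite games, a $T^{2/3}$ rate arises when good actions can be ranked only by playing bad ones (Bartók et al., 2014), and one of our lower bounds uses this mechanism. The general upper bound of Kirschner et al. for such games multiplies $T^{2/3}$ by a power of the information gain, which is polynomial in $T$ for Matérn kernels. For local duels we remove that factor and find the sharp dependence on $\rho$.

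**Local and Consecutive Comparisons.** Yue and Joachims (2009) use nearby duels for gradient ascent on concave objectives. Menn et al. (2026) develop local preferential BO methods for high dimensions. Erarslan et al. (2025) use consecutive duels to reduce production costs. We ask for minimax guarantees relative to the global maximum of a nonconcave function.

**Optimization with Limited Movement.** Movement costs (Koren et al., 2017) and transition constraints (Folch et al., 2024) have been studied with scalar feedback. There, a valley between two peaks only has to be crossed. With comparisons, it also has to be measured.

**Smooth Global Optimization.** Elimination based on local polynomial estimates is used by Wang et al. (2018). Lower bounds built from disjoint bumps appear in Bull (2011) and Scarlett et al. (2017). We use both ideas. We also use Yomdin's (1987) idea of controlling a smooth function through semialgebraic approximations at every scale.

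**Our contributions.**

- **Sharp rates.** We find the minimax cumulative regret jointly in $T$ and $\rho$ for all Matérn kernels and the squared exponential (SE) kernel. For Matérn kernels we also find the minimax error of the reported solution.
- **Exact conditions.** For SE kernels and for $\nu>d$, the unrestricted rate requires every pair. For $\nu\le d$, nearby pairs suffice, down to an explicit critical radius.
- **Algorithm design.** We connect the plausible maximizers by a tree whose links at scale $h$ have length $O(h)$ and expected suboptimality $O(h^\nu)$. All duels are consecutive, as in POP-BO.
- **Arbitrary kernels.** For fixed $\rho$, locality adds at most $T^{2/3}$ to a regret bound that holds on subcubes, up to logarithmic factors.

## 2 Problem Statement

The goal is to maximize an unknown function $f$ over $\mathcal X=[0,1]^d$. We write $\Delta(x)=\max_{\mathcal X}f-f(x)$. The function class and the noise model are those of Xu et al. (2024).

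**Assumption 2.1.** The kernel $k$ is continuous on $\mathbb R^d\times\mathbb R^d$, and $k(x,x)\le1$ on $\mathcal X$. The objective belongs to $\mathcal B_f=\{f\in\mathcal H_k:\|f\|_k\le B\}$, where $\mathcal H_k$ is the reproducing kernel Hilbert space and $B>0$ is known.

In particular, $|f|\le B$ on $\mathcal X$.

**Assumption 2.2.** Given the past, $x_t$ wins the duel $(x_t,x_t')$ with probability $\sigma(f(x_t)-f(x_t'))$, where $\sigma(u)=1/(1+e^{-u})$.

The next assumption replaces the unrestricted oracle.

**Assumption 2.3.** Every duel belongs to a known closed symmetric set $E\subseteq\mathcal X\times\mathcal X$ that contains all pairs $(x,x)$.

Pairs in $E$ are called *comparable*. The main example is

$$E_\rho=\{(x,x'):\|x-x'\|\le\rho\}.$$

An algorithm is *consecutive* if $x_t'=x_{t-1}$ for all $t$, starting from a given point $x_0$. Under $E_\rho$, such an algorithm takes steps of length at most $\rho$. All our upper bounds are attained by consecutive algorithms. All our lower bounds hold for arbitrary randomized algorithms, consecutive or not.

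Our main algorithm uses the kernel through the following property.

**Definition 2.4.** The kernel has *order* $\nu>0$ if there are $q$ and $L$ such that, on every cube $Q\subseteq\mathcal X$ of side $h$, every $f\in\mathcal B_f$ is uniformly within $Lh^\nu$ of a polynomial of degree at most $q$.

A Matérn kernel of smoothness $\nu$ has order $\nu$, and an SE kernel has every order (Appendix A). Proofs are collected in the appendices.

## 3 High Confidence Estimates

**Notations.** The constants $c,C>0$ may depend on $d,k,B,\nu$, but not on $T$, $\rho$ or the algorithm's parameter $M$. We write $a\asymp b$ for $cb\le a\le Cb$. Let $\mathcal P$ be the space of polynomials of degree at most $q$, and let $D=\dim\mathcal P$. For a bounded function $F$ on a cube $Q$, put

$$e_Q(F)=\inf_{p\in\mathcal P}\sup_Q|F-p|.$$

### 3.1 Estimation Along a Chain

Let $\kappa=2+e^{2B}+e^{-2B}$. Define $G:[0,1]\to\mathbb R$ to be $\sigma^{-1}$ on $[\sigma(-2B),\sigma(2B)]$, extended by its tangent lines outside this interval.

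**Lemma 3.1 (Chain Error Bound).** Let $u_0,\dots,u_s\in\mathcal X$ and $\eta,\delta\in(0,1]$. Following a fixed schedule, query each duel $(u_i,u_{i-1})$

$$n(s,\eta,\delta)=\big\lceil2\kappa^2s\,\eta^{-2}\log(2/\delta)\big\rceil$$

times, and let $\hat p_i$ be the fraction won by $u_i$. With probability at least $1-\delta$,

$$\Big|\sum_{i=1}^sG(\hat p_i)-\big(f(u_s)-f(u_0)\big)\Big|\le\eta.$$

A chain of $s$ steps thus uses about $s^2/\eta^2$ duels. To keep the regret small, long chains should be few, and all chains should run through good points.

### 3.2 Paths Along Ridges

Straight segments do not exploit high smoothness. If the maximizers of a polynomial form a sphere, a chord of length $h$ between two of them can lose order $h^4$. We need paths that lose only order $h^\nu$, and we must find them without knowing $f$.

**Lemma 3.2 (Ridge Lemma).** There is an integer $N=N(d,q)$ with the following property. Given a closed cube $Q$ of side $h$ and a finite nonempty set $A\subset Q$, one can choose

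- a set of *nodes* $Z\subseteq A$ with $|Z|\le D$, and weights $\ell_z(x)\in[-1,1]$ for $z\in Z$, $x\in A$;
- a map $\pi:A\to A$ that takes at most $N$ values;
- for each $x\in A$, a path in $Q$ from $\pi(x)$ to $x$ of length at most $d^{3/2}h$,

such that every bounded $F:Q\to\mathbb R$ satisfies

$$\Big|F(x)-\sum_{z\in Z}\ell_z(x)F(z)\Big|\le(D+1)e_Q(F)\qquad\text{for all }x\in A,\tag{1}$$

$$|F(y)|\le D\max_A|F|+(D+1)e_Q(F)\qquad\text{for all }y\text{ on these paths}.\tag{2}$$

The choices do not depend on $F$. Taking $F=\Delta$ shows that any finite set of $O(h^\nu)$-optimal points in $Q$ splits into boundedly many groups, each connected by short $O(h^\nu)$-optimal paths. The set itself needs no regularity.

## 4 Algorithm

### 4.1 Ridge Elimination

Suppose that $k$ has order $\nu$. Let $h_j=2^{-j}$ and $\epsilon_j=h_j^\nu$. Let $\mathcal Q_j$ be the family of closed dyadic subcubes of $\mathcal X$ of side $h_j$. A point on a common boundary is assigned to one of its cubes by a fixed rule.

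The algorithm has one parameter, an integer $M\ge0$. For $0\le j\le m\le M$, set

$$s_j=\lceil d^{3/2}h_j/\rho\rceil,\qquad K_j=(D+2^dN)2^{jd},\qquad\delta_m=\tfrac12(\epsilon_M/\epsilon_m)^2,$$

$$n_{m,j}=n\Big(s_j,\ \frac{\epsilon_m}{2(j+1)^2},\ \frac{\delta_m}{2^{j+1}K_j}\Big),\qquad W=D+(D+1)L.$$

Allowing larger failure probabilities in later phases is an idea of Auer and Ortner (2010). Here it avoids logarithmic factors when $\nu>d$.

**Algorithm 1 (Ridge Elimination).**

1. Choose a finite set $A_0\subset\mathcal X$ such that $\max_{A_0}f\ge\max_{\mathcal X}f-\epsilon_M$ for all $f\in\mathcal B_f$. A fine grid suffices, since $k$ is continuous.
2. For each phase $m=0,\dots,M$:
   - **Find ridges.** In each cube of $\mathcal Q_m$, apply Lemma 3.2 to the points of $A_m$ assigned to it, if there are any. Together these give a node set $Z_m$, a map $\pi_m:A_m\to A_m$, and the *level-$m$ paths*. For $m=0$, replace the map by $\pi_0\equiv x_0$ and the paths by straight segments.
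   - **Build a tree.** Its layers are $V_{m+1}=Z_m$ and $V_j=\pi_j(V_{j+1})$ for $j=m,\dots,0$, regarded as disjoint copies. The root is $x_0$. Join each $u\in V_{j+1}$ to its parent $\pi_j(u)$ by its level-$j$ path, cut into $s_j$ steps of length at most $\rho$. Call this chain a *level-$j$ link*.
   - **Walk.** Traverse the tree depth first. Cross each step of a level-$j$ link $2n_{m,j}-1$ times on the way down, and once on the way back.
   - **Estimate.** Apply Lemma 3.1 to the downward crossings of each link. For $z\in Z_m$, let $y_z$ be the sum of the link estimates from the root to $z$. For $x\in A_m$, let $\hat F_m(x)=\sum_z\ell_z(x)y_z$, using the nodes of its cube.
   - **Eliminate.** Set $A_{m+1}=\{x\in A_m:\hat F_m(x)\ge\max_{A_m}\hat F_m-2W\epsilon_m\}$.
3. Report any $\hat x\in A_{M+1}$. Walk straight to it in $s_0$ steps and stay there.

The algorithm stops after $T$ duels. The tree is well defined because the sets $A_j$ are nested, which gives $V_{j+1}\subseteq A_j$. Each phase starts and ends at $x_0$, so all duels are consecutive and belong to $E_\rho$.

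### 4.2 Quality of the Surviving Points

**Lemma 4.1.** Let $\Gamma_j=\max_{A_j}\Delta$. Then $\mathbb E\Gamma_j\le C\epsilon_j$ for $0\le j\le M+1$.

By (2), the expected suboptimality along level-$j$ links is therefore $O(h_j^\nu)$. The few long links may cross deep valleys, while the many short links stay close to the optimal value.

## 5 Theoretical Analysis

We charge for both points of each duel:

$$R_T=\sum_{t=1}^T\big(\Delta(x_t)+\Delta(x_t')\big).$$

For algorithms that make $T$ duels in $E$ and then report a point $\hat x$, define

$$\mathcal R_T(E)=\inf_{\rm alg}\sup_{f\in\mathcal B_f}\mathbb ER_T,\qquad\mathcal S_T(E)=\inf_{\rm alg}\sup_{f\in\mathcal B_f}\mathbb E\Delta(\hat x).$$

### 5.1 Regret Bound and Convergence Rate

**Theorem 5.1 (Guarantees for Ridge Elimination).** Let $k$ have order $\nu$, and put $w_j=(j+1)^5h_j^{-d}(1+h_j^2/\rho^2)$. For every $T$, $\rho$ and $M$, Algorithm 1 satisfies

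$$\mathbb ER_T\le C\Big(T\epsilon_M+\epsilon_M^{-2}\sum_{j=0}^M\epsilon_jw_j\Big).$$

If run to completion, its phases use at most $C\epsilon_M^{-2}\sum_{j=0}^Mw_j$ duels, and $\mathbb E\Delta(\hat x)\le C\epsilon_M$.

For fixed $\rho$, a simpler reduction applies to every kernel.

**Theorem 5.2 (Arbitrary Kernels).** Divide $\mathcal X$ into $\lceil\sqrt d/\rho\rceil^d$ equal cubes. Suppose that on each cube $U$, some algorithm using arbitrary duels within $U$ has expected $T$-step regret at most $\bar R$ relative to $\max_Uf$, for all $f\in\mathcal B_f$. Then

$$\mathcal R_T(E_\rho)\le C_\rho\log^2(eT)\big(\bar R+T^{2/3}\big),$$

where $C_\rho$ depends only on $\rho$, $d$ and $B$.

An unrestricted guarantee $\tilde O(\sqrt{T\gamma_T})$ on subcubes thus becomes $\tilde O(\sqrt{T\gamma_T}+T^{2/3})$. The second term involves no information gain.

### 5.2 Kernel-Specific Bounds and Rates

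Put $\alpha=2+d/\nu$ and $\alpha'=2+(d-2)/\nu$. For $i\in\{2,3\}$, define

$$\psi_i=\min\Big\{1,\ T^{-1/\alpha}+(T\rho^2)^{-1/\max\{i,\alpha'\}}\Big\}.$$

**Theorem 5.3 (Minimax Rates).** Let $T\ge1$ and $0<\rho\le1/2$.

1. For a Matérn kernel of any smoothness $\nu>0$,
$$c\,T\psi_3\le\mathcal R_T(E_\rho)\le C\log^3(eT)\,T\psi_3,$$
$$c\,\psi_2\le\mathcal S_T(E_\rho)\le C\log^3(eT)\,\psi_2.$$
2. For an SE kernel, or a Matérn kernel with $\nu>d$,
$$\mathcal R_T(E_\rho)\asymp\min\{T,(T/\rho)^{2/3}\}.$$

Part 2 includes every Matérn kernel covered by the kernel-specific bound of Xu et al. (2024).

Three different difficulties determine $\psi_3$. Finding a narrow peak costs $T^{(\nu+d)/(2\nu+d)}$, as with scalar feedback. Ranking two peaks across a valley costs $(T/\rho)^{2/3}$. Finding a low peak that is wider than the step length gives the exponent $\alpha'$, because each duel sees only a fraction of its height. The third difficulty exceeds the second exactly when $\nu<d-2$.

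### 5.3 Which Pairs Are Needed

**Theorem 5.4 (Conditions on the Comparable Pairs).** In parts 1 and 3, $E$ is fixed and constants may depend on it.

1. For an SE kernel, or a Matérn kernel with $\nu>d$,
$$\mathcal R_T(E)=o(T^{2/3})\quad\Longleftrightarrow\quad E=\mathcal X\times\mathcal X.$$
2. For a Matérn kernel and $\rho=\frac12T^{-\zeta}$ with $\zeta\ge0$, the unrestricted rate $\tilde O(T^{(\nu+d)/(2\nu+d)})$ is attainable under $E_\rho$ if and only if
$$\zeta\le\frac{\min\{1,(d-\nu)/2\}}{2\nu+d}.$$
3. For a Matérn kernel, $\mathcal R_T(E)$ has the following orders, up to logarithmic factors.

| Comparable pairs | Minimax regret |
|---|---|
| (a) All pairs | $T^{(\nu+d)/(2\nu+d)}$ |
| (b) Not all pairs, but $E\supseteq E_\rho$ for some $\rho>0$ | $T^{(\nu+d)/(2\nu+d)}+T^{2/3}$ |
| (c) Chains of boundedly many comparable steps join all points, but some nonempty open set contains no two distinct comparable points | $T^{(2\nu+d)/(3\nu+d)}$ |

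Case (c) includes comparing every candidate with one fixed baseline.

**Remark 5.5 (Comparison to Scalar Feedback).** Fix $\rho\le1/2$ and $\nu>d$. Preference feedback alone leaves the regret exponent unchanged, by case (a). So does a step limit alone, when evaluations are scalar (Appendix H). Together they raise the exponent to $2/3$. The loss concerns only online performance: for fixed $\rho$, the rate $\psi_2$ of the reported solution is still of order $T^{-\nu/(2\nu+d)}$.

## 6 Conclusion and Future Work

Comparisons between distant points are needed for the optimal regret exponent precisely when the Matérn smoothness exceeds the dimension. They are also needed for the SE kernel. Theorem 5.3 quantifies the cost of losing them at every radius up to $1/2$.

These results concern statistical complexity, and we report no experiments. Algorithm 1 uses a fine grid and semialgebraic parametrizations, and we have not controlled its constants in $d$, $\nu$ or $B$. A practical version remains to be found. For $\nu\le d$, two further questions are open: removing the logarithmic gap, and characterizing all sets $E$, beyond those treated here, that preserve the unrestricted rate.

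## References

- Auer, P. and Ortner, R. (2010). UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Period. Math. Hungar.* 61.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Bartók, G., Foster, D., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- Binyamini, G. and Novikov, D. (2021). The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* 7.
- Bull, A. (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- Erarslan, A. et al. (2025). Consecutive preferential Bayesian optimization. arXiv:2511.05163.
- Folch, J. P. et al. (2024). Transition constrained Bayesian optimization via Markov decision processes. *NeurIPS*.
- González, J., Dai, Z., Damianou, A. and Lawrence, N. (2017). Preferential Bayesian optimization. *ICML*.
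- Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.
- Kayal, A., Vakili, S., Toni, L., Shiu, D. and Bernacchia, A. (2025). Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*.
- Kirschner, J. and Krause, A. (2021). Bias-robust Bayesian optimization via dueling bandits. *ICML*.
- Kirschner, J., Lattimore, T. and Krause, A. (2023). Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR* 24.
- Koren, T., Livni, R. and Mansour, Y. (2017). Bandits with movement costs and adaptive pricing. *COLT*.
- Menn, J., Kober, M., Brunzema, P., Stenger, D. and Trimpe, S. (2026). Local preferential Bayesian optimization. arXiv:2606.02351.
- Pásztor, B., Kassraie, P. and Krause, A. (2024). Bandits with preference feedback: a Stackelberg game perspective. *NeurIPS*.
- Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
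- Wang, Y., Balakrishnan, S. and Singh, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. *NeurIPS*.
- Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.
- Xu, W., Wang, W., Jiang, Y., Svetozarevic, B. and Jones, C. N. (2024). Principled preferential Bayesian optimization. *ICML*. arXiv:2402.05367.
- Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.* 57.
- Yue, Y. and Joachims, T. (2009). Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*.

## A Preliminaries

We use the $C^1$ case of the Yomdin–Gromov algebraic lemma (Gromov, 1987). A complete proof is given by Binyamini and Novikov (2021).

**Lemma A.1 (Yomdin–Gromov).** Let $H\subseteq[0,1]^d$ be cut out of the cube by at most $b$ polynomial inequalities of degree at most $q$. Then $H$ is the union of the images of at most $N(d,b,q)$ maps $\varphi:(0,1)^\mu\to H$ of class $C^1$, with $\mu\le d$, whose coordinate functions have all first partial derivatives bounded by 1 in absolute value. For $\mu=0$ the image is a point. The number $N(d,b,q)$ does not depend on the coefficients.

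We also use the Fourier description of the two kernel spaces (Wendland, 2004, Chapter 10). In both cases $\mathcal H_k$ consists of the continuous $L^2$ functions for which the following integral is finite. For a Matérn kernel,

$$\|f\|_k^2\asymp\int(1+\|\xi\|^2)^{\nu+d/2}|\hat f(\xi)|^2\,d\xi.$$

For an SE kernel proportional to $e^{-\|x-x'\|^2/l^2}$, the weight is $e^{l^2\|\xi\|^2/4}$ instead.

**Lemma A.2.**

1. A Matérn kernel has order $\nu$, and an SE kernel has every order.
2. For a Matérn kernel, a fixed $\phi\in C_c^\infty(\mathbb R^d)$ and $h\le1$, every translate of $\phi(\cdot/h)$ has norm at most $Ch^{-\nu}$.
3. For both kernels there is a smooth positive function $\omega$ such that $\omega p\in\mathcal H_k$ for every polynomial $p$.

*Proof.* For part 1, let $q=\lfloor\nu\rfloor$, so that $q+1>\nu$. For $f\in\mathcal B_f$, Cauchy–Schwarz gives

$$\int_{\|\xi\|>1/h}|\hat f|\le Ch^\nu,\qquad\int_{\|\xi\|\le1/h}\|\xi\|^{q+1}|\hat f|\le Ch^{\nu-q-1}.$$

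The first inequality bounds the high-frequency part of $f$ uniformly. The second bounds all derivatives of order $q+1$ of the low-frequency part. On a cube of side $h$, the low-frequency part is therefore within $Ch^\nu$ of its Taylor polynomial of degree $q$. The SE weight dominates a constant multiple of every Matérn weight, which gives the SE claim.

Part 2 follows by substituting $u=h\xi$ in the integral. For part 3, take $\omega(x)=e^{-\|x\|^2/l^2}$, with $l=1$ in the Matérn case. The Fourier transform of $\omega p$ is a polynomial times $e^{-l^2\|\xi\|^2/4}$, so the integral is finite. ∎

## B Proof of Lemma 3.1

We have $|G'|\le\kappa$, and $G'$ is $\kappa^2$-Lipschitz. Put $p_i=\sigma(f(u_i)-f(u_{i-1}))$. Then $\sum_iG(p_i)=f(u_s)-f(u_0)$.

Write $n=n(s,\eta,\delta)$. The frequency $\hat p_i$ has mean $p_i$ and variance at most $1/(4n)$. By Taylor's theorem, the bias of $\sum_iG(\hat p_i)$ is at most

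$$\frac{s\kappa^2}{8n}\le\frac{\eta^2}{16\log2}\le\frac\eta2.$$

The sum depends on $sn$ independent outcomes, and each can change it by at most $\kappa/n$. By McDiarmid's inequality, it deviates from its mean by more than $\eta/2$ with probability at most $2\exp(-n\eta^2/(2s\kappa^2))\le\delta$. ∎

## C Proof of Lemma 3.2

Translation and scaling preserve $\mathcal P$, so we may take $Q=[0,1]^d$. Let $v(x)\in\mathbb R^D$ be the vector of monomials of degree at most $q$. Let $r$ be the dimension of the span of $v(A)$.

Choose $z_1,\dots,z_r\in A$ to maximize the absolute determinant of $v(z_1),\dots,v(z_r)$ within this span. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Complete these vectors to a basis of $\mathbb R^D$. The coordinates $\ell_1(x),\dots,\ell_D(x)$ of $v(x)$ in this basis are polynomials of degree at most $q$. Define

$$H=\{x\in Q:\ |\ell_i(x)|\le1\text{ for }i\le r,\quad\ell_i(x)=0\text{ for }i>r\}.$$

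Cramer's rule and the maximality of the determinant give $A\subseteq H$.

For $x\in H$ we have $v(x)=\sum_{i\le r}\ell_i(x)v(z_i)$. Hence $p(x)=\sum_{i\le r}\ell_i(x)p(z_i)$ for every $p\in\mathcal P$. Subtracting $p$ from $F$ and taking the infimum over $p$ yields

$$\Big|F(x)-\sum_{i\le r}\ell_i(x)F(z_i)\Big|\le(D+1)e_Q(F)\qquad\text{for all }x\in H.$$

This proves (1) with $Z=\{z_1,\dots,z_r\}$. It also shows that the bound in (2) holds everywhere on $H$.

It remains to find short paths inside $H$. This set is defined by $2D$ polynomial inequalities of degree at most $q$. By Lemma A.1, it is the union of at most $N(d,q)$ images. Assign each point of $A$ to one image containing it. Choose a representative in each nonempty class, and let $\pi(x)$ be the representative of the class of $x$.

If $\pi(x)=\varphi(u)$ and $x=\varphi(u')$, take the image under $\varphi$ of the segment from $u$ to $u'$. This path lies in $H$. The segment has length at most $\sqrt d$, and the Jacobian of $\varphi$ has operator norm at most $d$. The path therefore has length at most $d^{3/2}$. ∎

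## D Proofs of Lemma 4.1 and Theorem 5.1

We let all phases finish, even if they pass time $T$. This can only add nonnegative terms to the regret.

**Proof of Lemma 4.1.** In phase $m$ we have $|V_{m+1}|\le D2^{md}$, and $|V_{j+1}|\le N2^{(j+1)d}$ for $j<m$. So there are at most $K_j$ links of level $j$.

Call phase $m$ *successful* if, for every $j$, each level-$j$ link estimate has error at most $\epsilon_m/(2(j+1)^2)$. The schedule of a phase is fixed when the phase starts. By Lemma 3.1 and a union bound, its conditional failure probability is at most $\sum_j\delta_m2^{-j-1}\le\delta_m$.

Let $F=f-f(x_0)$. In a successful phase,

$$|y_z-F(z)|\le\sum_{j\ge0}\frac{\epsilon_m}{2(j+1)^2}\le\epsilon_m\qquad\text{for all }z\in Z_m.$$

Constants belong to $\mathcal P$, so $e_Q(F)\le L\epsilon_m$ for $Q\in\mathcal Q_m$. Inequality (1) then gives $|\hat F_m-F|\le W\epsilon_m$ on $A_m$.

Suppose that phases $0,\dots,j-1$ succeed, where $j\ge1$. A maximizer of $f$ on $A_0$ survives all of them, and every point of $A_j$ has value within $4W\epsilon_{j-1}$ of that maximum. Thus

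$$\Gamma_j\le4W\epsilon_{j-1}+\epsilon_M\le C_1\epsilon_j,\qquad C_1=\max\{2B,\,2^\nu(4W+1)\}.$$

The bound $\Gamma_0\le C_1\epsilon_0$ always holds. If the first failure occurs in phase $i<j$, nestedness gives $\Gamma_j\le\Gamma_i\le C_1\epsilon_i$. Therefore, for $j\le M+1$,

$$\mathbb E\Gamma_j\le C_1\epsilon_j+C_1\sum_{i=0}^M\delta_i\epsilon_i\le C_1\epsilon_j+C_1\epsilon_M\sum_{i=0}^M2^{-\nu(M-i)}\le C\epsilon_j.\qquad∎$$

**Proof of Theorem 5.1.** The logarithm in $n_{m,j}$ is at most $C(j+1)(M-m+1)$. The number of duels on level-$j$ links, over all phases, is therefore at most

$$\sum_{m=j}^M2K_js_jn_{m,j}\le C(j+1)^5h_j^{-d}s_j^2\sum_{m=0}^M(M-m+1)\epsilon_m^{-2}\le C\epsilon_M^{-2}w_j.\tag{3}$$

The last step uses $s_j^2\le C(1+h_j^2/\rho^2)$ and $\epsilon_m^{-2}=4^{-\nu(M-m)}\epsilon_M^{-2}$. The bound is deterministic. Summing it over $j$ gives the stated number of duels.

For $j\ge1$, apply (2) with $F=\Delta$. Whether or not any phase succeeds, every point on a level-$j$ link satisfies

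$$\Delta\le D\Gamma_j+(D+1)L\epsilon_j.$$

For $j=0$, use $\Delta\le2B$ and $\epsilon_0=1$. By (3) and Lemma 4.1, level $j$ contributes at most $C\epsilon_M^{-2}\epsilon_jw_j$ to the expected regret.

The final walk costs at most $4Bs_0\le Cw_0$. Staying at $\hat x$ costs at most $2T\Gamma_{M+1}$, and $\Delta(\hat x)\le\Gamma_{M+1}$. Lemma 4.1 completes the proof. ∎

## E Proof of Theorem 5.2

Let $J=\lceil2\log_2(2T)\rceil$. We use epochs indexed by the powers of two $n\le T$. Together they last at least $T$ steps. Initially all cubes are active. In epoch $n$, put $\eta=n^{-1/3}$ and do the following for each active cube $U$.

1. Run the first $n$ duels of the given algorithm $J$ times independently. From each run, draw one of its $2n$ points uniformly.
2. For each drawn point $z$, estimate $f(z)-f(x_0)$ along a straight chain, using Lemma 3.1 with accuracy $\eta$ and $\delta=T^{-2}$.
3. Let the score of $U$ be the largest of these $J$ estimates.

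Then discard every cube whose score is more than $\bar R/n+2\eta$ below the best score.

Each cube has diameter at most $\rho$. A duel $(x,x')$ inside it can thus be made consecutively by moving to $x'$ and then to $x$. This at most doubles the regret of a run, apart from end terms. Travel between runs and chains takes at most $C_\rho$ steps each time.

By Markov's inequality, each drawn point is within $\bar R/n$ of $\max_Uf$ with probability at least $1/2$. Hence, outside an event of probability at most $C_\rho\log^2(eT)/T^2$, all scores in all epochs satisfy

$$-\bar R/n-\eta\le\operatorname{score}(U)-\big(\max_Uf-f(x_0)\big)\le\eta.$$

Since $R_T\le4BT$, the exceptional event contributes at most $C_\rho$ to the expected regret. Outside it, a cube containing a global maximizer is never discarded. Moreover, every cube that survives epoch $n$ satisfies

$$\max_{\mathcal X}f-\max_Uf\le2\bar R/n+4\eta.$$

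Split the regret of a run into its regret relative to $\max_Uf$ and the part due to this gap. The first part is nonnegative and has mean at most $\bar R$. The second is at most $8\bar R+16n^{2/3}$ in epoch $2n$, and at most $4B$ in the first epoch. The chains and travel in epoch $n$ use at most $C_\rho Jn^{2/3}\log(eT)$ duels. Summing over runs, cubes and epochs proves the theorem. ∎

## F Lower Bounds

All our constructions use the following standard change-of-measure argument.

**Lemma F.1.** Let $I\ge2$ and $\epsilon>0$. Suppose that $f_0$ and $f_i=f_0+g_i$, for $1\le i\le I$, belong to $\mathcal B_f$. Write $\Delta_i$ for their suboptimality functions. Suppose that there are disjoint Borel sets $U_1,\dots,U_I$ with $\Delta_i\ge\epsilon$ outside $U_i$, and that

$$\frac1I\sum_{i=1}^I\big(g_i(x)-g_i(x')\big)^2\le\frac1{2T}\Big(1+\frac{\Delta_0(x)+\Delta_0(x')}\epsilon\Big)\qquad\text{for all }(x,x')\in E.\tag{4}$$

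Then $\mathcal R_T(E)\ge T\epsilon/2$. If $f_0=0$, then also $\mathcal S_T(E)\ge\epsilon/4$.

*Proof.* Fix an algorithm, and let $P_i$ be the law of its history and report under $f_i$. We may assume $\mathbb E_0R_T\le T\epsilon$. Otherwise the first claim is immediate, and when $f_0=0$ the assumption holds automatically.

The second derivative of $\log(1+e^u)$ is at most $1/4$. Hence the KL divergence between Bernoulli laws with means $\sigma(u)$ and $\sigma(u')$ is at most $(u-u')^2/8$. The chain rule and (4) give

$$\frac1I\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{T+\mathbb E_0R_T/\epsilon}{16T}\le\frac18.$$

Let $Y_i$ be the fraction of the $2T$ queried points that lie in $U_i$. Then $\sum_iY_i\le1$. By the inequalities of Pinsker and Jensen,

$$\frac1I\sum_i\mathbb E_iY_i\le\frac1I+\frac14\le\frac34.$$

So for some $i$ we have $\mathbb E_iR_T\ge2T\epsilon(1-\mathbb E_iY_i)\ge T\epsilon/2$. For the second claim, use $Y_i=\mathbf 1\{\hat x\in U_i\}$ instead. ∎

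### F.1 Two Peaks Across a Valley

Let $k$ be Matérn or SE. Suppose that $E\subseteq E_\rho$, and take a pair $(a,b)\in(\mathcal X\times\mathcal X)\setminus E$. Then $a\ne b$, and by compactness

$$\theta=\min_{(x,x')\in E}\big(\|x-a\|+\|x'-b\|\big)>0.$$

In this subsection, constants may also depend on $a$, $b$ and a lower bound for $\theta$. Put $\tau(x)=\min\{\|x-a\|,\|x-b\|\}$. With $\omega$ from Lemma A.2, define

$$f_0(x)=-\lambda\,\omega(x)\|x-a\|^2\|x-b\|^2,$$

where $\lambda>0$ is chosen so that $\|f_0\|_k=B/2$. The larger of the two distances is at least $\|a-b\|/2$. Hence $\Delta_0=-f_0\ge c\tau^2$ on $\mathcal X$.

By Hermite interpolation, there is a polynomial $p$ such that $g=\omega p$ satisfies

$$g(a)=1,\qquad g(b)=-1,\qquad\nabla g(a)=\nabla g(b)=0.$$

The Hessian of $g$ is bounded on $\mathcal X$, so $\|\nabla g\|\le C\tau$ there.

Every pair $(x,x')\in E$ satisfies $\|x-x'\|\le C(\tau(x)+\tau(x'))$. If the two points have the same nearest peak, this is the triangle inequality. Otherwise $\tau(x)+\tau(x')\ge\theta$, while $\|x-x'\|\le\sqrt d$. It follows that $\tau\le C(\tau(x)+\tau(x'))$ on the whole segment from $x$ to $x'$. Integrating $\nabla g$ along this segment gives

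$$\big(g(x)-g(x')\big)^2\le C\rho^2\big(\Delta_0(x)+\Delta_0(x')\big).$$

Take $g_1=\epsilon g$ and $g_2=-\epsilon g$, with $U_1=\{g>0\}$ and $U_2=\{g<0\}$. For $i=1,2$, the function $f_i$ equals $\epsilon$ at one of the two peaks and is nonpositive outside $U_i$. For $\epsilon=c\min\{1,(T\rho^2)^{-1/3}\}$ with $c$ small, both functions belong to $\mathcal B_f$ and (4) holds. Therefore

$$\mathcal R_T(E)\ge c\min\{T,(T/\rho)^{2/3}\}.\tag{5}$$

For $E=E_\rho$ with $\rho\le1/2$, take $a=0$ and $b=(1,0,\dots,0)$. Then $\theta\ge1/2$, so the constant in (5) is independent of $\rho$. For an arbitrary $E\ne\mathcal X\times\mathcal X$, take $\rho=\sqrt d$ to obtain

$$\mathcal R_T(E)\ge c_E\,T^{2/3}.\tag{6}$$

### F.2 One Hidden Peak

Let $k$ be Matérn. Fix $\phi\in C_c^\infty((0,1)^d)$ with $\phi\ge0$ and $\max\phi=1$. Let $1/h\ge2$ be an integer. Divide $\mathcal X$ into $I=h^{-d}$ cubes, with interiors $U_i$ and lower corners $b_i$. Set $f_0=0$ and $g_i(x)=\epsilon\phi((x-b_i)/h)$.

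By Lemma A.2, $g_i\in\mathcal B_f$ whenever $\epsilon\le ch^\nu$. A pair of points meets at most two of the supports, and each $g_i$ is $C\epsilon/h$-Lipschitz. On $E_\rho$, the left side of (4) is therefore at most $C\epsilon^2h^d\min\{1,\rho^2/h^2\}$. So Lemma F.1 applies with

$$\epsilon=c\min\Big\{h^\nu,\ \big(Th^d\min\{1,\rho^2/h^2\}\big)^{-1/2}\Big\}.$$

We use three choices of $h$.

- For $h\asymp T^{-1/(2\nu+d)}$, we get $\epsilon\ge cT^{-1/\alpha}$. This holds for every $\rho$, and hence for every $E$.
- For $h=1/2$, we get $\epsilon\ge c\min\{1,(T\rho^2)^{-1/2}\}$.
- If $d>2$ and $T\rho^2\ge1$, then $h\asymp(T\rho^2)^{-1/(2\nu+d-2)}$ gives $\epsilon\ge c(T\rho^2)^{-1/\alpha'}$.

Since $\alpha'\le2$ when $d\le2$, these choices together show that

$$\mathcal S_T(E_\rho)\ge c\psi_2,\qquad\mathcal R_T(E_\rho)\ge cT\psi_2.\tag{7}$$

### F.3 A Region Without Internal Duels

Let $k$ be Matérn. Suppose that a nonempty open set $O\subset(0,1)^d$ contains no two distinct comparable points. Constants may now depend on $O$. Choose a closed cube $Q\subset O$ and a function $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on $Q$. Let $f_0=\lambda\chi$, with $\lambda>0$ and $\|f_0\|_k=B/2$. Place the bumps of Section F.2 in $I\asymp h^{-d}$ subcubes of $Q$ of side $h$.

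If the left side of (4) is nonzero, then $x\ne x'$ and one of the two points lies in $Q$. The other must lie outside $O$, where $\Delta_0=\lambda$. So the left side is at most $C\epsilon^2h^d(\Delta_0(x)+\Delta_0(x'))$. Lemma F.1 then applies with $h\asymp T^{-1/(3\nu+d)}$ and $\epsilon=ch^\nu$. It gives

$$\mathcal R_T(E)\ge c_E\,T^{(2\nu+d)/(3\nu+d)}.\tag{8}$$

## G Proof of Theorem 5.3

All lower bounds follow from (5) and (7), because $\psi_3\le\psi_2+\min\{1,(T\rho^2)^{-1/3}\}$.

For the upper bounds, write $\epsilon=\epsilon_M$, so that $h_M=\epsilon^{1/\nu}$. We have

$$\epsilon_jw_j=(j+1)^5\big(h_j^{\nu-d}+\rho^{-2}h_j^{\nu+2-d}\big).\tag{9}$$

**Part 1.** For $i\in\{2,3\}$, put

$$\Phi_i=(M+1)^6\big(\epsilon^{-\alpha}+\rho^{-2}\epsilon^{-\max\{i,\alpha'\}}\big).$$

Every power of $h_j$ is largest at $j=0$ or at $j=M$. Theorem 5.1 therefore shows that $\mathbb ER_T\le C\epsilon(T+\Phi_3)$, and that the phases use at most $C\Phi_2$ duels.

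Let $\Lambda=C_2\log^3(eT)$ with $C_2\ge1$. If $\Lambda\psi_i\ge1$, staying at $x_0$ already meets the bound. Otherwise, let $M$ be the largest integer with $\epsilon_M\ge\Lambda\psi_i$. Then $\epsilon\le2^\nu\Lambda\psi_i$. Also $\epsilon\ge T^{-1/\alpha}$, so $M+1\le C\log(eT)$ with $C$ independent of $C_2$. Both $\alpha$ and $\max\{i,\alpha'\}$ are at least 2, so

$$\Phi_i\le C\log^6(eT)\,T/\Lambda^2=CT/C_2^2.$$

For $i=3$, this proves the regret bound. For $i=2$ and $C_2$ large enough, the phases finish within $T$ duels, and $\mathbb E\Delta(\hat x)\le C\Lambda\psi_2$.

**Part 2.** Use an order $\nu>d$, taking $\nu=d+1$ for the SE kernel. The sum of (9) over all $j\ge0$ is then at most $C\rho^{-2}$. Theorem 5.1 gives

$$\mathbb ER_T\le C\big(T\epsilon+\rho^{-2}\epsilon^{-2}\big).$$

If $T\rho^2\ge1$, choose $M$ so that $\epsilon\asymp(T\rho^2)^{-1/3}$. Otherwise use $R_T\le4BT$. ∎

## H Proof of Theorem 5.4

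**Part 3(a).** The lower bound is in Section F.2. The upper rate is that of Kayal et al. (2025). We derive it here so that it is available on the continuous domain for every kernel of order $\nu$.

In phase $m$ of Algorithm 1, replace the tree by a star centered at a point $o\in A_m$. For each $z\in Z_m$, estimate $f(z)-f(o)$ by direct duels, with accuracy $\epsilon_m$ and failure probability $\delta_m/|Z_m|$. Elimination is unaffected by additive constants, so the proof of Lemma 4.1 still applies.

Phase $m$ now uses at most $C(M+1)h_m^{-d}\epsilon_m^{-2}$ duels. All of them lie within $A_m$, apart from one initial move. Hence

$$\mathbb ER_T\le C\big(T\epsilon_M+(M+1)\epsilon_M^{1-\alpha}\big).$$

Taking $\epsilon_M\asymp T^{-1/\alpha}$ proves the claim.

The same calculation proves the statement about scalar feedback in Remark 5.5. With sub-Gaussian evaluations, estimate each $f(z)$ by a sample mean. Group the nodes into cubes of diameter at most $\rho$, and visit the groups in turn. Only $C_\rho$ steps per phase then lie outside $A_m$.

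**Part 3(b).** Enlarging $E$ cannot increase the minimax regret. The upper bound therefore follows from Theorem 5.3 with a fixed $\rho\le1/2$, since $\alpha'<\alpha$. The lower bound follows from (6) and Section F.2.

**Part 3(c).** The lower bound is (8). For the upper bound, replace every link of Algorithm 1, and the final walk, by a chain of $s$ comparable steps, where $s$ depends only on $E$. Set $s_j=s$ for all $j$. The proof of Lemma 4.1 is unchanged. By the first inequality in (3), the phases use at most $C_E(M+1)^6\epsilon_M^{-\alpha}$ duels, each costing at most $4B$. Thus

$$\mathbb ER_T\le C_E\big(T\epsilon_M+(M+1)^6\epsilon_M^{-\alpha}\big).$$

Take $\epsilon_M\asymp T^{-1/(\alpha+1)}$, and note that $\alpha/(\alpha+1)=(2\nu+d)/(3\nu+d)$.

**Part 1.** If $E\ne\mathcal X\times\mathcal X$, apply (6). Otherwise apply the upper bound of part 3(a) with an order $\nu>d$, for which $(\nu+d)/(2\nu+d)<2/3$.

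**Part 2.** By Theorem 5.3, the unrestricted rate is attainable up to logarithmic factors exactly when

$$\frac{1-2\zeta}{\max\{3,\alpha'\}}\ge\frac1\alpha.$$

This is equivalent to $2\zeta\alpha\le\min\{\alpha-3,\alpha-\alpha'\}=\min\{d-\nu,2\}/\nu$, which is the stated condition. ∎
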